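# Spectral tails and stability of large sparse neural networks assembled from motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how circuit motifs control the extreme eigenvalues of a sparse random coupling matrix obeying Dale's law. The network has $N$ neurons and is assembled from independently placed copies of finitely many weighted motifs, at fixed densities. We assume that the weights of the shortest loops through a motif site do not sum to zero, which holds for generic weights. The largest real part of an eigenvalue then stays bounded if and only if every synapse lying on a loop of a motif belongs to a reciprocal excitatory–inhibitory pair. Otherwise it is of order $(\log N/\log\log N)^{1/\kappa}$, for an integer $\kappa$ read off from the motifs. Three-neuron motifs already give the exponents $1/2$, $1/4$ and $1/8$, and in our examples the last two cannot be produced by a single hub. When some motif has a loop, we also obtain the limiting shape of the rescaled spectrum and the logarithmic asymptotics of the tail of the eigenvalue density.

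---

The rest state of a network $\dot x=-\Gamma x+J\phi(x)$, with $\phi(0)=0$ and $\phi'(0)=1$, is linearly stable when the leak $\Gamma$ exceeds
$$\alpha(J)=\max\{\operatorname{Re}\lambda:\lambda\text{ an eigenvalue of }J\}.$$
In a neural circuit the coupling matrix $J$ is sparse, and the entries of each column share a sign (Dale's law). Some small wiring patterns, or motifs, are also much more frequent than chance would make them [1,2]. We would like to know which motifs a large circuit can contain and still be stabilized by a fixed leak.

Rouault and Druckmann [3] studied sparse Dale matrices with independent synapses by the cavity method, extending the dense theory of [4]. They found a spectrum with no tail. They attributed this to the absence of feedback onto highly connected neurons, and suggested that motifs would change the tail qualitatively.

Two extreme cases are understood. For directed Erdős–Rényi graphs the limiting spectral law exists [5], and its edge is finite and known [6]. For undirected graphs, hubs create a tail [7,8] and eigenvalues of size $\sqrt{\log N/\log\log N}$ [9].

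Between these cases, the results we know of rest largely on cavity calculations and numerics. Predator–prey couplings were found to keep $\alpha(J)$ finite [10], and tails were analysed for asymmetric pairwise couplings [11]. Local sign stability was proposed as a sufficient condition for finite $\alpha(J)$ [12]. By [13], it forbids short loops other than antagonistic pairs. The effect of longer loops on the bulk of the spectrum was studied in [14,15].

Here we settle the question raised in [3] for every finite library of motifs with generic weights, placed independently at fixed densities.

We use a random graph model of the type introduced in [16,17]. Of the $N$ neurons, $\lfloor fN\rfloor$ are excitatory (E) and the others inhibitory (I), with $0<f<1$. A *motif* is a real square matrix $M$ of size $|M|\ge2$ with zero diagonal. Its indices, called *sites*, are labelled E or I. The E columns are nonnegative and the I columns nonpositive. An entry $M_{vu}\ne0$ is a synapse $u\to v$.

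Fix a finite library of motifs and densities $\mu_M>0$. For every motif and every injective, label-preserving map from its sites to the neurons, place a *copy* there independently with probability $\mu_MN^{1-|M|}$. The matrix $J$ is the sum of all copies. A library of single synapses gives the model of [3] without autapses. Constants $c,C>0$ depend only on the library, the densities and $f$.

A *loop* is a simple directed cycle in a motif, and its weight is the product of its synapses. Put $c_j(M,v)=(M^j)_{vv}$. If the shortest loops through $v$ have length $m$, then $c_m(M,v)$ is their total weight. Throughout we assume:

**(G)** For every site lying on a loop, the shortest loops through it have nonzero total weight.

If the synapses take only the values $J_{\rm ex}$ and $-J_{\rm inh}$, as in [3], this excludes finitely many ratios $J_{\rm inh}/J_{\rm ex}$.

A synapse between $u$ and $v$ is *antagonistic* if $M_{uv}M_{vu}<0$, that is, if it belongs to a reciprocal E–I pair. We then call $u$ a *partner* of $v$. A site $v$ is *screened* if $c_2(M,v)<0$. A loop of length $m$ through $v$ has two synapses at $v$, and we define its *cost at $v$* as
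$$
\begin{cases}
m & v\text{ not screened},\\
2m & v\text{ screened, neither synapse antagonistic},\\
4(m-1) & v\text{ screened, exactly one antagonistic},\\
\infty & v\text{ screened, both antagonistic}.
\end{cases}\tag{1}
$$
Let $\kappa$ be the smallest cost and $g$ the smallest loop length in the library. Both are infinite if there is no loop. By (1), $\kappa=\infty$ exactly when every synapse lying on a loop is antagonistic. Write $\ell=\log N/\log\log N$.

**Theorem 1 (stability).** *Assume (G). With probability tending to one,*
$$\alpha(J)\le C\quad\text{if }\kappa=\infty,\qquad\qquad c\,\ell^{1/\kappa}\le\alpha(J)\le C\,\ell^{1/\kappa}\quad\text{if }\kappa<\infty .$$

For $g<\infty$, let $\mathcal I$ be the smallest real interval containing $0$ and all the numbers $c_g(M,v)$. Put $c_*=\max|c_g(M,v)|$, which is positive by (G).

**Theorem 2 (shape).** *Assume (G). If $g=\infty$, the spectral radius of $J$ is at most $C$ with probability tending to one. If $g<\infty$, the spectrum of $\ell^{-1/g}J$ converges in probability, in Hausdorff distance, to the star $\{\zeta\in\mathbb C:\zeta^g\in\mathcal I\}$. In particular, the spectral radius is asymptotic to $(c_*\ell)^{1/g}$.*

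Let $\nu(A)$ denote either the lower or the upper limit, as $N\to\infty$, of the expected fraction of eigenvalues in $A$.

**Theorem 3 (tails).** *Assume (G). As $R\to\infty$,*
$$\log\nu(|z|>R)=-\Big(\frac g{c_*}+o(1)\Big)R^g\log R\qquad\text{if }g<\infty,$$
$$-CR^\kappa\log R\le\log\nu(\operatorname{Re}z>R)\le-cR^\kappa\log R\qquad\text{if }\kappa<\infty .$$

As an example, add one motif to the model of [3]: two excitatory cells, each reciprocally connected to the same interneuron. The spectral radius is of order $\sqrt\ell$ in all four cases below, but the stability differs.

| Link between the two E cells | $\kappa$ | Order of $\alpha(J)$ |
|---|---|---|
| none | $\infty$ | bounded |
| one-way | $8$ | $\ell^{1/8}$ |
| reciprocal, $J_{\rm ex}<J_{\rm inh}$ | $4$ | $\ell^{1/4}$ |
| reciprocal, $J_{\rm ex}>J_{\rm inh}$ | $2$ | $\ell^{1/2}$ |

In the two middle rows every site on a loop is screened. A single hub then yields only bounded real parts, so a single-defect calculation would wrongly predict stability. The instability comes from a hub whose neighbours are themselves hubs. In the one-way case these hubs resonate at a common frequency of order $\ell^{1/4}$.

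We now set up the cavity equations, which we use on the finite network without approximation. Fix a site $v$ of $M$. Let $M'$ be $M$ with $v$ removed, and let $D$ be a diagonal matrix of fields $D_u$, $u\ne v$. The self-energy of $v$ is
$$
\Sigma^{M,v}(D)=M_{v\bullet}(D-M')^{-1}M_{\bullet v}
=\sum_{j\ge1}\ \sum_{\substack{v\to u_1\to\dots\to u_j\to v\\ u_i\neq v}}\frac{\text{weight of the walk}}{D_{u_1}\cdots D_{u_j}}.\tag{2}
$$
The series converges if all $|D_u|\ge r$ with $r$ large, and the terms with $j\ge j_0$ contribute $O(r^{-j_0})$. Erasing repetitions from a walk in (2) leaves a loop through $v$ that is no longer and has the same first and last synapses.

For a copy $a$ and a neuron $v\in a$, the cavity equations at $z\in\mathbb C$ are
$$
\Sigma_{a\to v}=\Sigma^{a,v}\big((D_{u\to a})_{u\in a\setminus v}\big),\qquad
D_{u\to a}=z-\sum_{b\ni u,\ b\ne a}\Sigma_{b\to u}.\tag{3}
$$
We also put $D_u=z-\sum_{b\ni u}\Sigma_{b\to u}$. The $\Sigma$'s are *messages* and the $D$'s are *fields*. The right side of (3) defines the *cavity map* on families of messages.

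Let $n_j(v)$ count the non-backtracking walks $v=v_0,a_1,v_1,\dots,a_j,v_j$. Here $v_{i-1}$ and $v_i$ are distinct neurons of the copy $a_i$, and $a_{i+1}\ne a_i$. The following lemma is an elementary form of the weighted Ihara–Bass relation between cavity equations and non-backtracking walks [18,19].

**Lemma 1.** *Suppose that $n_j(v)\le Y\beta^j$ for all $v$ and $j\ge0$, where $\beta\geq1$. Suppose that (3) has a solution whose fields all have modulus at least $r\ge C_1\beta$, with $C_1$ a sufficiently large constant. Then $z-J$ is invertible and $\|(z-J)^{-1}\|_{\infty\to\infty}\le2Y/r$.*

*Proof.* Let $(z-J)x=y$. Write $M_a$ for the matrix of copy $a$, and set $h_{a\to v}=(M_ax)_v-\Sigma_{a\to v}x_v$. Then
$$D_vx_v=y_v+\sum_{a\ni v}h_{a\to v},\qquad D_{u\to a}x_u-(M_ax)_u=y_u+\sum_{b\ni u,\,b\ne a}h_{b\to u}.$$
Solve the second family of equations for $(x_u)_{u\in a\setminus v}$ and substitute into $h_{a\to v}$. The term in $x_v$ cancels by (3), so
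$$|h_{a\to v}|\le\frac Cr\sum_{u\in a\setminus v}\Big(|y_u|+\sum_{b\ni u,\,b\ne a}|h_{b\to u}|\Big).$$
After $j$ iterations the remainder is at most $(C/r)^jn_{j+1}(v)\max|h|$. This tends to zero if $C_1\ge2C$. Hence $r|x_v|\le\sum_j(C/r)^jn_j(v)\|y\|_\infty\le2Y\|y\|_\infty$. ∎

The next lemma explains the costs in (1). It compares the damping supplied by the partners of a site with the contribution of all other loops.

**Lemma 2.** *Let $4<\kappa\le\infty$, let $v$ be screened, and suppose that all $\operatorname{Re}D_u\ge R/2$, with $R$ large. Let $P$ be the set of partners of $v$, and put $b_u=-M_{uv}M_{vu}>0$ for $u\in P$. Then*
$$\Sigma^{M,v}(D)=-\sum_{u\in P}\frac{b_u}{D_u}+\mathcal E,\qquad|\mathcal E|\le\frac L4+CR^{1-\kappa/2},\qquad L:=\sum_{u\in P}b_u\operatorname{Re}\frac1{D_u}.$$
*The term $CR^{1-\kappa/2}$ is absent if $\kappa=\infty$.*

*Proof.* A loop of length two that is not antagonistic costs at most $4$. There is therefore none, and $\mathcal E$ is the part of (2) with $j\ge2$. Put $\gamma=\max_{u\in P}|D_u|^{-1}$, so that $L\ge cR\gamma^2$.

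- Walks with $u_1,u_j\in P$ contribute $O(\gamma^2)$.
- If exactly one of $u_1,u_j$ is in $P$, then $4j\ge\kappa$ by (1). These walks contribute $O(\gamma R^{1-\kappa/4})$.
- If neither is in $P$, then $2(j+1)\ge\kappa$. These walks contribute $O(R^{1-\kappa/2})$.

The last two classes are empty if $\kappa=\infty$. Since $\gamma R^{1-\kappa/4}$ is the geometric mean of $R\gamma^2$ and $R^{1-\kappa/2}$, the bound follows. ∎

The bounded cases of Theorems 1 and 2 now follow. By Lemma 3 of the supplemental information, with probability tending to one $n_j(v)\le2\beta^j\log N$ for all $v,j$, where $\beta$ is a constant.

If $g=\infty$, the zero messages solve (3). Lemma 1 then excludes every $z$ with $|z|\ge C_1\beta$.

If $\kappa=\infty$, let $R=\operatorname{Re}z$ exceed a large constant. Consider the compact convex set of message families with $\operatorname{Re}\Sigma\le0$ and $|\Sigma|\le1$. On this set all fields have real part at least $R$. Unscreened sites lie on no loop, so their self-energy vanishes. By (2) and Lemma 2, the cavity map preserves the set. Brouwer's theorem gives a solution of (3), and Lemma 1 shows that $z$ is not an eigenvalue.

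This argument uses only the growth rate $\beta$, so it applies to any network assembled from such a library, random or not. The remaining statements are proved in the supplemental information.

The suggestion of [3] thus holds in this model. Under (G), any loop present at positive density creates a tail, whose shape and weight are set by the shortest loops. Stability is governed by a different integer, $\kappa$. Local sign stability is sufficient here, as proposed in [12], but it is not necessary: a fully reciprocal bipartite E–I motif has $\kappa=\infty$ even when it contains longer loops.

Assumption (G) cannot simply be dropped. Let $A$ be the adjacency matrix of a reciprocal pair, and take the single motif $M=\left(\begin{smallmatrix}A&-A\\A&-A\end{smallmatrix}\right)$. It has loops, but $M^2=0$. The zero messages then solve (3), and the spectrum stays bounded. We have not identified the limit of $\alpha(J)$ when $\kappa=\infty$, nor the constant in front of $\ell^{1/\kappa}$ when $g<\kappa<\infty$. For $\kappa=g<\infty$ that constant is given by Theorem 2.

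### References

[1] R. Milo et al., Science 298, 824 (2002).

[2] S. Song et al., PLoS Biol. 3, e68 (2005).

[3] H. Rouault and S. Druckmann, *Spectrum density of large sparse random matrices associated to neural networks*, arXiv preprint (2015).

[4] K. Rajan and L. F. Abbott, Phys. Rev. Lett. 97, 188104 (2006).

[5] A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

[6] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[7] G. J. Rodgers and A. J. Bray, Phys. Rev. B 37, 3557 (1988).

[8] G. Semerjian and L. F. Cugliandolo, J. Phys. A 35, 4837 (2002).

[9] M. Krivelevich and B. Sudakov, Combin. Probab. Comput. 12, 61 (2003).

[10] A. M. Mambuca, C. Cammarota and I. Neri, *Dynamical systems on large networks with predator-prey interactions are stable and exhibit oscillations*, arXiv:2009.11211.

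[11] P. Valigi et al., *Eigenvalue spectral tails and localization properties of asymmetric networks*, arXiv:2507.20225.

[12] P. Valigi, I. Neri and C. Cammarota, *Local sign stability and its implications for spectra of sparse random graphs and stability of ecosystems*, arXiv:2303.09897.

[13] J. Quirk and R. Ruppert, Rev. Econ. Stud. 32, 311 (1965).

[14] F. L. Metz, I. Neri and D. Bollé, Phys. Rev. E 84, 055101 (2011).

[15] P. V. Aceituno, T. Rogers and H. Schomerus, Phys. Rev. E 100, 010302 (2019).

[16] B. Bollobás, S. Janson and O. Riordan, Random Struct. Algorithms 38, 269 (2011).

[17] B. Karrer and M. E. J. Newman, Phys. Rev. E 82, 066118 (2010).

[18] Y. Watanabe and K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, NIPS (2009).

[19] N. Anantharaman, *Some relations between the spectra of simple and non-backtracking random walks*, arXiv preprint (2017).

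[20] C. Bordenave, M. Lelarge and L. Massoulié, Ann. Probab. 46, 1 (2018).

[21] O. Brune, J. Math. and Phys. 10, 191 (1931).

[22] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford, 1986), §9.9.

---

# Supplemental information

## 1. Local structure of the random network

Let $q$ be the largest motif size and $d_v$ the number of copies containing $v$. The *incidence graph* joins each copy to its neurons. A network is a *tree* if its incidence graph is one.

With $\beta$ the constant of Lemma 3, call a neuron $v$ *$k$-tame* if

- **(T1)** $d_v\le k$;
- **(T2)** $\sum_{a\ni v}\sum_{u\in a\setminus v}d_u\mathbf 1\{d_u\ge k^{1/4}\}\le24k$;
- **(T3)** $n_j(v)\le\beta^jk\log k$ for all $j\geq 0$.

A network is $k$-tame if all its neurons are. These conditions survive the deletion of copies.

**Lemma 3.** *There are a constant $\beta$ and events $\Omega_N$, of probability tending to one, with the following properties. On $\Omega_N$, two neurons share at most two copies, and $n_j(v)\le2\beta^j\log N$ for all $v,j$. For all large $k$ and $N$, and every $v$,*
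$$\mathbb P(\Omega_N,\ v\text{ is not }k\text{-tame})\le C^kk^{-k}.$$

*Proof.* We use neighbourhoods with at most one cycle, as in [20]. The degree $d_v$ is a sum of independent Bernoulli variables of total mean at most $\bar\mu=q\sum_M\mu_M$. Thus $\mathbb P(d_v\ge j)\le\bar\mu^j/j!$, which handles (T1).

Let $Z_j$ count the neurons at distance $2j$ from $v$ in the incidence graph, and put $b=2+\bar\mu e^{2q}$. In a breadth-first exploration, for $0\le t\le2$,
$$\mathbb E[e^{tZ_{j+1}}\mid\text{past}]\le\exp\big(\bar\mu Z_j(e^{qt}-1)\big)\le e^{btZ_j/2}.$$
So $\mathbb E\exp\big(\sum_{i<j}b^{-i}Z_i+2b^{-j}Z_j\big)$ is nonincreasing in $j$. It follows that $X_v=\sum_{j\ge0}b^{-j}Z_j$ satisfies $\mathbb Ee^{X_v}\le e^2$.

Put $h=\lceil\sqrt{\log N}\rceil$. Let $\Omega_N$ be the event that all $X_v\le2\log N$ and that no ball of radius $2h$ in the incidence graph contains two cycles. The first condition fails with probability $O(1/N)$.

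If the second fails, the incidence graph has a connected subgraph with at most $8h+2$ edges, minimum degree at least two, and one more edge than vertices. There are $O(h^3)$ such shapes. The expected number of copies containing $j$ given neurons is at most $CN^{1-j}$, so each shape has expected count at most $C^h/N$. Hence $\mathbb P(\Omega_N)\to1$. On $\Omega_N$ two neurons cannot share three copies.

In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given vertices. On $\Omega_N$ we therefore have $n_j(v)\le2\sum_{i\le j}Z_i\le2b^jX_v$ for $j\le h$. For $j>h$, cutting walks into pieces of length at most $h$ gives
$$n_j(v)\le b^j(4\log N)^{\lceil j/h\rceil}\le(2b)^j.$$
With $\beta=2b$ we obtain $n_j(v)\le\beta^jX_v$ for all $j$. This proves the uniform bound. It also handles (T3), since $\mathbb P(X_v>k\log k)\le e^2k^{-k}$.

For (T2), condition on the copies containing $v$, and assume that there are at most $k$. Let $U$ be the set of their other neurons, so that $|U|\le qk$. For $u\in U$, let $d'_u$ count the copies meeting $U\cup\{v\}$ only in $u$. These variables are independent.

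On $\Omega_N$ we have $d_u\le d'_u+3$, and each $u$ occurs at most twice in (T2). For large $k$ the sum in (T2) is thus at most $4S$, where $S=\sum_{u\in U}d'_u\mathbf 1\{d'_u\ge k^{1/4}/2\}$. Moreover,
$$\mathbb E\,k^{S/5}\le\Big(1+\sum_{j\ge k^{1/4}/2}\frac{(\bar\mu k^{1/5})^j}{j!}\Big)^{qk}\le2^{qk}.$$
So $\mathbb P(S>6k)\le2^{qk}k^{-6k/5}$. ∎

**Lemma 4.** *Fix a tree made of $s$ copies, with $1\le s\le\log N$. The number $W$ of components of the random network isomorphic to it satisfies*
$$\mathbb EW\ge NC^{-s}/s!,\qquad\mathbb P(W=0)\le1/\mathbb EW+O(s^2/N).$$

*Proof.* The tree has $n=1+\sum_a(|M_a|-1)\le qs$ neurons, and at least $(cN)^n$ label-preserving embeddings. The copies of a given embedding are all present with probability at least $c^sN^{1-n}$. Independently, no other copy touches it with probability at least $e^{-2\bar\mu n}$. Each image comes from at most $s!$ embeddings, because an embedding is determined by the placements assigned to the $s$ copies. This gives the first bound.

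Two distinct images that overlap cannot both be components. For disjoint images, the joint probability is at most $1+O(s^2/N)$ times the product of the probabilities, the correction coming from placements that meet both. Chebyshev's inequality gives the second bound. ∎

## 2. Upper bound on the real parts

**Proposition 5.** *Let $\kappa<\infty$. There is a constant $K$ such that, for all large $k$, a $k$-tame network has no eigenvalue in the half-plane $\operatorname{Re}z\ge Kk^{1/\kappa}$. In this half-plane $\|(z-J)^{-1}\|_{\infty\to\infty}\le k^2$.*

The proof shows that a screened message can act against the leak only if a large piece of the network lies behind it, and that few such messages reach any neuron. The sector condition (d) below is modelled on the angle property of passive impedances [21].

*Proof.* Put $R=\operatorname{Re}z$ and $B=k^{1/(2\kappa)}$, so that $B^2\le R$. We first fix a constant $C_0$, large compared with the constants in (2) and Lemma 2, and put $\delta=1/(4C_0)$. We then take $K$ large, and finally $k$ large.

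*Step 1: loads.* The *children* of a message $e=(a\to v)$ are the messages $e'=(b\to u)$ with $u\in a\setminus v$ and $b\ne a$. We write $e'\prec e$. Let $N_j(e)$ count the chains $e_j\prec\dots\prec e_1\prec e$. Define the load of $e$ by
$$\sigma_e=\sum_{j\ge1}B^{1-j}N_j(e),\qquad\text{so that}\qquad\sigma_e=\sum_{e'\prec e}\Big(1+\frac{\sigma_{e'}}B\Big).\tag{4}$$
The series converges by (T3), since $\sum_{a\ni v}N_j(a\to v)\le n_{j+1}(v)$. Call $e$ *light* if $\sigma_e\le\sqrt k$, and *heavy* otherwise.

Each neuron $v$ receives at most $98\sqrt k$ heavy messages. Indeed, the terms $j\ge2$ in (4), summed over $a\ni v$, total at most $2\beta^3k\log k/B\le k$. They therefore exceed $\sqrt k/2$ for at most $2\sqrt k$ messages. If instead $N_1(a\to v)>\sqrt k/2$, then $a$ contributes at least $\sqrt k/2-qk^{1/4}\ge\sqrt k/4$ to (T2). This happens at most $96\sqrt k$ times.

*Step 2: a convex set of messages.* Call $a\to v$ screened if $v$ occupies a screened site of $a$. Let $j_e$ be the least integer $j\ge0$ with $\sigma_e<B^j$, and put
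$$\tau_e=4^{-j_e}\frac R{8|z|}.$$
Since $\sqrt k=B^\kappa$, light messages have $j_e\le\kappa+1$, and hence $\tau_e\ge cR/|z|$. Let $\mathcal K$ be the set of message families satisfying:

- **(a)** $|\Sigma_e|\le C_0/R$ for all $e$, and $|\Sigma_e|\le C_0/|z|$ if $\sigma_e\le\delta|z|^2$;
- **(b)** $|\Sigma_e|\le C_0R^{1-\kappa}$ if $e$ is not screened;
- **(c)** $\operatorname{Re}\Sigma_e\le C_0R^{1-\kappa/2}$ if $e$ is screened;
- **(d)** $-\operatorname{Re}\Sigma_e\ge\tau_e|\Sigma_e|$ if $e$ is screened and light.

This set is compact and convex, and it contains zero.

Take a family in $\mathcal K$. The unscreened messages into one neuron have total modulus at most
$$kC_0R^{1-\kappa}\le C_0K^{-\kappa}R\le R/8.\tag{5}$$
The positive real parts of the heavy screened messages total at most $98\sqrt k\,C_0R^{1-\kappa/2}\le98C_0K^{-\kappa/2}R\le R/8$. The light screened messages have nonpositive real part. So **every field has real part at least $R/2$**, and the cavity map is continuous on $\mathcal K$.

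*Step 3: the image satisfies (a)–(c).* Fix $e=(a\to v)$. Abbreviate $D_{u\to a}$ to $D_u$, and write $\Sigma$ for the new value of the message $e$.

By (4), $e$ has at most $\sigma_e$ children. At most $B\sigma_e/(\delta|z|^2)$ of them have load above $\delta|z|^2$. Hence (a) gives
$$|D_u-z|\le\frac{C_0\sigma_e}{|z|}+\frac{C_0B\sigma_e}{\delta R|z|^2}\le\frac{2C_0\sigma_e}{|z|}.\tag{6}$$
If $\sigma_e\le\delta|z|^2$, then $|D_u-z|\le|z|/2$. Both parts of (a) now follow from (2).

Condition (b) holds because loops through an unscreened site have length at least $\kappa$. Condition (c) follows from (a) if $\kappa\le4$, and from Lemma 2 if $\kappa>4$.

*Step 4: the image satisfies (d) when $\kappa\le4$.* Let $e$ be screened and light. Then $\sigma_e\le\sqrt k\le R^2/K^2$, and (6) gives $|D_u-z|\le2C_0R/K^2$. By (2),
$$\Sigma=\frac{c_2}z+O\Big(\frac{1+R/K^2}{|z|^2}\Big),\qquad c_2<0 .$$
So $-\operatorname{Re}\Sigma\ge|c_2|R/(2|z|^2)$ and $|\Sigma|\le2|c_2|/|z|$. These imply (d).

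*Step 5: the image satisfies (d) when $\kappa>4$.* Let $e$ be screened and light, and put $\tau=4\tau_e\le R/(2|z|)$. We first claim that
$$\operatorname{Re}D_u\ge\tau|D_u|\qquad(u\in a\setminus v).\tag{7}$$
The function $\psi(w)=\operatorname{Re}w-\tau|w|$ is superadditive. It satisfies $\psi(z)\ge R/2$ and $\psi(w)\ge-2|w|$. Sort the children that enter $D_u$ into three groups.

- Those of load at least $\sigma_e/B$ number at most $B^2\le R$, by (4). Their total modulus is at most $C_0$.
- The unscreened ones have total modulus at most $R/8$, by (5).
- Every other child $e'$ is screened and light, with $j_{e'}\le j_e-1$. Thus $\tau_{e'}\ge\tau$ and $\psi(-\Sigma_{e'})\ge0$.

Hence $\psi(D_u)\ge R/2-2(C_0+R/8)\ge0$, which is (7).

In the notation of Lemma 2, (7) gives $L\ge\tau\sum_{u\in P}b_u/|D_u|$. We next show that $|\mathcal E|\le L/2$.

If $\sigma_e\le\delta|z|^2$, all $|D_u|$ are comparable to $|z|$. Then $L\ge cR/|z|^2$, while $|\mathcal E|\le C/|z|^2$ by (2).

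If $\sigma_e>\delta|z|^2$, then (6) gives $|D_u|\le6C_0\sigma_e/|z|\le6C_0\sqrt k/|z|$. Since $\tau\ge cR/|z|$, we get
$$L\ge cR/\sqrt k\ge cK^{\kappa/2}R^{1-\kappa/2}.$$
Lemma 2 then gives $|\mathcal E|\le L/2$ for large $K$.

In both cases $-\operatorname{Re}\Sigma\ge L/2$ and $|\Sigma|\le L/\tau+L/2\le2L/\tau$. Thus $-\operatorname{Re}\Sigma\ge(\tau/4)|\Sigma|$, which is (d).

The cavity map therefore preserves $\mathcal K$, and Brouwer's theorem gives a fixed point. Lemma 1, with $r=R/2$ and $Y=k\log k$, finishes the proof. ∎

## 3. Spectrum far from the origin

**Proposition 6.** *Let $g<\infty$ and $\varepsilon>0$. For all large $k$, a $k$-tame network has no eigenvalue in the region $\operatorname{dist}(z^g/k,\mathcal I)\ge\varepsilon$. In this region $\|(z-J)^{-1}\|_{\infty\to\infty}\le k^2$.*

*Proof.* Put $\xi=z^g/k$ and $2\eta=\varepsilon/(\varepsilon+c_*)$. Then $|\xi|\ge\varepsilon$, and $|1-t/\xi|\ge2\eta$ for all $t\in\mathcal I$. By (2) there is a constant $C_\eta$ such that fields of modulus at least $\eta|z|$ produce messages of modulus at most $C_\eta|z|^{1-g}$.

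Call $a\to v$ *quiet* if all neurons of $a\setminus v$ have degree below $\sqrt k$. By (T2), at most $24\sqrt k$ messages into a neuron are not quiet. Consider the nonempty compact convex set defined by
$$|\Sigma_e|\le C_\eta|z|^{1-g}\ \text{ for all }e,\qquad|\Sigma_e-c_g(e)z^{1-g}|\le\tfrac12\varepsilon\eta|z|^{1-g}\ \text{ for quiet }e .$$
Here $c_g(e)$ is the coefficient of the corresponding site, and we take $C_\eta\ge c_*$.

A sum of at most $k$ coefficients $c_g(e)$ lies in $k\mathcal I$. So on this set, for every field $D$ there is $t\in\mathcal I$ with
$$\Big|\frac Dz-1+\frac t\xi\Big|\le\frac\eta2+\frac{24C_\eta}{\varepsilon\sqrt k}\le\eta .$$
Thus $|D|\ge\eta|z|$, and the cavity map preserves the first condition.

The fields entering a quiet message equal $z(1+O_\varepsilon(k^{-1/2}))$. By (2), its new value is $z^{1-g}(c_g(e)+o(1))$ as $k\to\infty$, uniformly in $z$. The second condition is therefore preserved too. Brouwer's theorem and Lemma 1 finish the proof. ∎

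## 4. Unstable trees

On a tree rooted at a neuron $o$, compute the messages (3) from the leaves towards the root. Suppose that the fields used are large enough for (2) to converge. Successive Schur complements then show that every zero of $D_o(z)$ is an eigenvalue.

**Single hubs.** Glue $s$ copies of $M$ at a site $v$ whose shortest loop has length $m$, and write $c_m=c_m(M,v)$. With $z=s^{1/m}\zeta$, (2) gives
$$s^{-1/m}D_o=\zeta-c_m\zeta^{1-m}+O(s^{-1/m}),$$
locally uniformly in $\zeta\ne0$. By (G) and Rouché's theorem, this tree has eigenvalues
$$s^{1/m}(\zeta+o(1))\qquad\text{for every solution of }\zeta^m=c_m.\tag{8}$$

**Proposition 7.** *Assume (G), and let $\kappa<\infty$. For every large $R$ there is a tree with at most $CR^\kappa$ copies and an eigenvalue of real part at least $cR$.*

*Proof.* Choose a motif $M$, a site $v$, and a loop $\mathcal C$ of length $m$ whose cost at $v$ is $\kappa$. If some loop of cost $\kappa$ falls in the third line of (1), choose such a loop.

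*Case $\kappa=m$.* Here $v$ is not screened, and $\mathcal C$ is a shortest loop through it. Either $m\ge3$, or $m=2$ and $c_2>0$ by (G). So $\zeta^m=c_m$ has a solution with positive real part. Apply (8) with $s=\lceil R^m\rceil$.

In the two other cases $\kappa\ge4$, so every site on a loop of length two is screened. In particular $v$ and any partner of $v$ are screened sites with opposite labels. We may therefore *load* a neuron of either label by gluing $j$ further copies to it at a screened site. Its field becomes
$$z+j\Big(\frac bz+O(|z|^{-2})\Big),\tag{9}$$
where $b>0$ depends only on the label.

*Case $\kappa=2m$.* The loop $\mathcal C$ contains no partner of $v$. Otherwise it would split at that partner into two loops from the third line of (1), with lengths summing to $m+2$. Their costs would sum to $4m=2\kappa$, so each would cost $\kappa$, against our choice.

Every loop through $v$ inside the vertex set of $\mathcal C$ therefore costs twice its length, and so has length at least $m$. Hence no chord skips forward along $\mathcal C$, read as a path from $v$ to $v$. It follows that $\mathcal C$ is the only walk in (2) of length at most $m$ inside this set. Let $w\ne0$ be its weight. If $m=2$ then $w>0$.

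Load every site outside $\mathcal C$ with $\lceil HR^m\rceil$ copies, where $H$ is a large constant. Glue $\lceil R^m\rceil$ such loaded motifs at $v$. Put $z=R\zeta$, with $\zeta$ in a small fixed disc around a solution of $\zeta^m=w$ with positive real part.

By (9), the loaded fields have modulus at least $cHR^{m-1}$. Walks visiting a loaded site thus contribute $O(R^{1-m}/H)$ to (2), and
$$D_o/R=\zeta-w\zeta^{1-m}+O(1/H)+O(1/R).$$
Rouché's theorem gives the required eigenvalue. The tree has $O(R^{2m})$ copies.

*Case $\kappa=4(m-1)$.* Here $m\ge3$. Suppose that the antagonistic synapse of $\mathcal C$ at $v$ is the outgoing one. The other case is the same with walks read backwards. Write
$$\mathcal C:\ v\to p\to u_1\to\dots\to u_{m-2}\to v,\qquad U=\{u_1,\dots,u_{m-2}\}.$$
Consider any loop through $v$ whose last synapse is not antagonistic. By minimality of $\kappa$, its length is at least $m$ if its first synapse is antagonistic, and at least $2m-2>m$ otherwise. In particular there is no synapse $v\to u_i$, so no $u_i$ is a partner of $v$.

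Put $\omega=R^{m-1}$ and $z=i\omega+R\zeta$, with $\zeta$ in a compact subset of $\mathbb C\setminus\{0\}$. Then $z+\omega^2/z=2R\zeta+O(1)$. Load each $u_i$ with $\lceil\omega^2/b\rceil$ copies, using the value of $b$ for its label. By (9), its field is $2R\zeta+O(1)$. All other sites keep the field $z$.

We now evaluate (2). Every walk begins with a step to a site outside $U$. Walks with at least two intermediate visits outside $U$ contribute $O(\omega^{-2})$. Each remaining walk has the form $v\to x$, followed by $j$ sites of $U$ and a return to $v$. Those with $j=0$ contribute $c_2/z$, where $c_2=c_2(M,v)<0$.

If $j\ge1$, the last synapse is not antagonistic, so $j\ge m-2$. Equality requires that $x$ be a partner of $v$ and that the walk visit each site of $U$ once. By Dale's law, the sign of a loop is determined by the labels of its sites. All partners of $v$ have the same label, so these loops all have the sign of $\mathcal C$. Their total weight $w$ is therefore nonzero. Walks with $j\geq m-1$ contribute $O(\omega^{-1}R^{1-m})=O(\omega^{-2})$. Hence
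$$\Sigma=\frac{c_2}z+\frac wz(2R\zeta)^{2-m}\big(1+O(1/R)\big)+O(\omega^{-2}).$$
Glue $\lceil\omega^2/|c_2|\rceil$ such loaded motifs at $v$. Since $\omega^2/z=-i\omega(1+O(1/R))$, we obtain
$$D_o/R=2\zeta+\frac{iw}{|c_2|}(2\zeta)^{2-m}+O(1/R).$$
The equation $(2\zeta)^{m-1}=-iw/|c_2|$ has a solution of argument $\pm\pi/(2m-2)$, and its real part is positive. Rouché's theorem gives the required eigenvalue. The tree has $O(\omega^4)=O(R^{4(m-1)})$ copies. ∎

## 5. Extreme eigenvalues

We complete the proofs of Theorems 1 and 2. Fix $\varepsilon\in(0,1)$. Since $\ell\log\ell\sim\log N$, Lemmas 3 and 4 show that each of the following holds with probability tending to one:

1. The network is $\lceil(1+\varepsilon)\ell\rceil$-tame.
2. Any one prescribed tree with at most $(1-\varepsilon)\ell$ copies occurs as a component. Its eigenvalues are then eigenvalues of $J$.

Let $\kappa<\infty$. The first fact and Proposition 5 give $\alpha(J)\le C\ell^{1/\kappa}$. The second fact and Proposition 7, with $R$ a small multiple of $\ell^{1/\kappa}$, give $\alpha(J)\ge c\ell^{1/\kappa}$. This proves Theorem 1.

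Let $g<\infty$. As $\varepsilon$ is arbitrary, the first fact and Proposition 6 place the spectrum of $\ell^{-1/g}J$ in any given neighbourhood of the star $\{\zeta^g\in\mathcal I\}$.

Conversely, suppose that $\zeta^g=t\,c_g(M,v)\ne0$ with $0<t<1$. By (8) with $s=\lfloor t\ell\rfloor$ and the second fact, $J$ has an eigenvalue $\ell^{1/g}(\zeta+o(1))$ with probability tending to one. Such points $\zeta$ are dense in the star. Applying this to a finite net of them proves Theorem 2. ∎

## 6. Tails of the eigenvalue density

We now prove Theorem 3.

*Lower bounds.* By Lemma 4, a tree with at most $s$ copies and an eigenvalue in $A$ gives $\nu(A)\ge C^{-s}/s!$. For $A=\{\operatorname{Re}z>R\}$, Proposition 7 allows $s=O(R^\kappa)$. For $A=\{|z|>R\}$, (8) allows $s=\lceil(1+\varepsilon)R^g/c_*\rceil$ when $R$ is large. Both lower bounds follow.

*Upper bounds.* A perturbation of small rank can move many eigenvalues of a non-Hermitian matrix. We therefore compare determinants, using a form of Littlewood's lemma [22].

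Fix a large $k$ and work on $\Omega_N$. Delete every copy that contains a neuron which is not $k$-tame. The remaining network is $k$-tame. Call its matrix $J'$, and put
$$\Delta=J-J',\qquad S=\sum_{u,v}|\Delta_{uv}|\le C\sum_{v\text{ not }k\text{-tame}}d_v .$$
Lemma 3 and the bound $\mathbb P(d_v\ge j)\le\bar\mu^j/j!$ give
$$\mathbb E[S\mathbf 1_{\Omega_N}]\le NC^kk^{-k}.\tag{10}$$

Suppose that the half-plane $\operatorname{Re}z\ge x$ lies in the region of Proposition 5 or of Proposition 6. On it, define
$$G(z)=(z-J')^{-1},\qquad F(z)=\frac{\det(z-J)}{\det(z-J')}=\det\big(1-\Delta G(z)\big).$$
For any $\lambda\in\mathbb C$,
$$\lim_{T\to\infty}\int_{-T}^T\log\frac{|x+i\omega-\lambda|}{|\omega|}\,d\omega=\pi|x-\operatorname{Re}\lambda| .$$
Both $J$ and $J'$ have trace zero, and all eigenvalues of $J'$ have real part below $x$. Summing over eigenvalues therefore gives
$$2\pi\sum_{\lambda\in\operatorname{spec}J}(\operatorname{Re}\lambda-x)_+=\int_{-\infty}^{\infty}\log|F(x+i\omega)|\,d\omega .\tag{11}$$

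We bound the integrand in two ways. Hadamard's inequality and the resolvent bound give
$$\log|F|\le\sum_{u,v}|(\Delta G)_{uv}|\le k^2S .$$
For large $|z|$ we use $\log|\det(1-A)|\le|\operatorname{tr}A|+\frac12\|A\|_{\rm HS}^2$, which follows from $|1-\lambda|^2\le e^{-2\operatorname{Re}\lambda+|\lambda|^2}$ and Schur's inequality. By (T1), $\|J'\|\le Ck$. So for $|z|\ge2Ck$ we have $G=1/z+O(k/|z|^2)$ in operator norm. Also $\operatorname{tr}\Delta=0$, and $\|\Delta\|_{\rm HS}^2\le CS$ because the entries of $\Delta$ are bounded on $\Omega_N$. Thus $\log|F|=O(kS/|z|^2)$ as an upper bound in this range.

The right side of (11) is therefore at most $Ck^3S$. The complement of $\Omega_N$ contributes $o(1)$ to the expected fraction of eigenvalues. Together with (10), this yields
$$\nu(\operatorname{Re}z>x+1)\le C^kk^{-k}.\tag{12}$$
The same argument applies to rotated half-planes.

If $\kappa<\infty$, take $x=R-1$ and $k=\lfloor(x/K)^\kappa\rfloor$. Proposition 5 applies, and (12) gives $\log\nu(\operatorname{Re}z>R)\le-cR^\kappa\log R$.

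If $g<\infty$, fix a small $\varepsilon>0$. Take $x=(1-2\varepsilon)R$ and $k=\lfloor x^g/(c_*+\varepsilon)\rfloor$. Proposition 6 applies throughout $|z|\ge x$. The set $|z|>R$ is covered by $O_\varepsilon(1)$ half-planes $\operatorname{Re}(e^{i\theta}z)>(1-\varepsilon)R$. So (12) gives
$$\limsup_{R\to\infty}\frac{\log\nu(|z|>R)}{R^g\log R}\le-\frac{g(1-2\varepsilon)^g}{c_*+\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎
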